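# Spontaneous seasonality in single index autoregression: local stationarity and mixing can exclude each other

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kernel theory for single index regression with a time-varying link rests on two assumptions, local stationarity and strong mixing. We ask whether they can be met when the functional covariate is the past of the response. Fix a smooth sub-Gaussian noise family, such as Gaussian errors of any variance or the binary logistic model. Fix also a bounded link whose absolute slope has a global maximum of finite order, and a Diophantine frequency $\omega$. We construct an index, with an intercept and with lag coefficients $O(j^{-\gamma})$ for every $\gamma<3/2$, for which all solutions of the autoregression can be listed. The extremal solutions form a circle, which the time shift rotates by $\omega$. Each has a persistent seasonal mean, although the equation has no seasonal term. There is exactly one stationary solution, and its spectrum has an atom at $\omega$. Consequently, if a time-varying model passes through such a link at one rescaled time, no array with this index is both locally stationary and strongly mixing. The exponent is optimal: decay with some $\gamma>3/2$ gives both properties without any contraction condition.

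**Keywords:** single index model; locally stationary process; strong mixing; chains of infinite order; $g$-measures; stochastic averaging

**Mathematics Subject Classification:** 37A25, 60F17, 60G10, 62M10, 62R10

## 1. Introduction

Single index models summarize a functional covariate by one projection [9, 10]. Locally stationary models let the data-generating mechanism drift slowly [7]. Kernel estimation of a drifting regression function was developed in [26] for vectors and in [20] for curves. Agua and Bouzebda [2] combined these ideas in the model
$$Y_{t,T}=m\big(t/T,\langle\theta,X_{t,T}\rangle\big)+\sigma\big(t/T,\langle\theta,X_{t,T}\rangle\big)\varepsilon_t. \tag{1.1}$$
They take the errors independent of the curves, assume local stationarity and strong mixing, and name forecasting as a further goal.

In forecasting, the curve is typically the past of the response. The two assumptions must then be checked against the equation. For finitely many lags, both were derived under regularity conditions in [26]. For infinitely many lags, the usual tools require contraction [3, 8] or summable variations [24]. Outside these ranges, one might expect a bounded link and nondegenerate noise to leave at least one well-behaved solution. We show that they need not.

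The closest results concern chains of infinite order on a finite alphabet, also called $g$-measures. For a continuous positive kernel, square-summable variations imply a unique stationary law [18], and this law is absolutely regular [11]. Kernels with several stationary laws were constructed in [6], from logistic kernels in [16], and with variations in $\ell^{2+\epsilon}$ in [5]. An ergodic example without weak mixing appears in [23]. The authors of [4] used the kernel of [5] to obtain a *unique* stationary law that is not weakly mixing. Their kernel is specially designed, and its two extremal solutions alternate with period two.

Circles of rotating states are known for infinite particle systems in three dimensions [17, 21]. For a linear link, a unit root at $e^{i\omega}$, as in Gegenbauer models [13], allows a sinusoid to be added to a solution but does not force one.

### 1.1. Paper contribution

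Theorem 3.1 gives a circle of rotating states for one scalar equation whose bounded link, noise and frequency are prescribed in advance. Only the linear index is chosen. The theorem classifies all solutions, stationary or not, and shows that every one of them oscillates. To our knowledge this is new even for the logistic autoregression, where it gives a unique $g$-measure with an eigenvalue that is not a root of unity. Theorem 3.2 deduces that local stationarity and mixing can be incompatible in (1.1). Proposition 3.1 shows that the decay exponent $3/2$ cannot be raised.

The idea is as follows. A band-pass filter in the index creates a noisy oscillator. Since the equation is invariant under time shifts and the rotation by $\omega$ is irrational, the oscillator has no preferred phase. If its phase stays coherent for a time $\tau$, a periodic signal of size about $\tau^{-1/2}$ can lock it. A second filter, of length $G\tau$ and mass about $\tau^{-1/2}$, draws this signal from the series itself and raises the coherence time to about $G^2\tau$. We iterate this step with summable losses.

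Storing information on ever longer scales is the idea of Bramson and Kalikow [6]. We also use corrector averaging [22], isochrons [14], the locking equation of [1], and phase diffusion along a limit cycle as in [12]. The main work is to make these estimates uniform over infinitely many scales.

### 1.2. Paper organization

Section 2 describes the model, Section 3 states the results, and Section 4 discusses their scope. The proofs are in Appendix-A and the auxiliary lemmas in Appendix-B.

### 1.3. Notations

We write $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $\hat\mu(j)=\frac1{2\pi}\int_{\mathbb T}\mu(\phi)e^{-ij\phi}d\phi$. The symbols TV, KL and sd denote total variation distance (with values in $[0,1]$), relative entropy and standard deviation. The $L^q$ norm of a random variable is $\|\cdot\|_q$. Positive constants $c,C$ may change from line to line.

A frequency $\omega$ is *Diophantine* if $|e^{ij\omega}-1|\ge cj^{-C}$ for all $j\ge1$. Almost every frequency has this property.

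## 2. Settings

### 2.1. Model

The covariate is the past trajectory $X_{t,T}=(1,Y_{t-1,T},Y_{t-2,T},\dots)$, and the index process is
$$Z_{t,T}=\langle\theta,X_{t,T}\rangle=\theta_0+\sum_{j\ge1}\theta_jY_{t-j,T},\qquad\sum_j|\theta_j|<\infty .$$
The trajectory belongs to the Hilbert space $\ell^2$ with weights $(1+j)^{-5/4}$. All indices in our results are continuous linear forms on this space.

Let $p(y\mid u,z)$, $u\in[0,1]$, $z\in\mathbb R$, be densities with respect to a fixed measure on $\mathbb R$. Their mean $m(u,z)$ is the *link*. An array *follows the model* if $\sup_{t,T}\mathbb EY_{t,T}^2<\infty$ and
$$Y_{t,T}\mid(Y_{s,T})_{s<t}\ \sim\ p(\cdot\mid t/T,Z_{t,T}),\qquad1\le t\le T. \tag{2.1}$$
The initial trajectory is otherwise arbitrary.

A *solution at $u$* is a process $(Y_t)_{t\in\mathbb Z}$ with bounded second moments such that $Y_t$, given its past, has density $p(\cdot\mid u,Z_t)$ for every $t$. It need not be stationary. Its *remote past* is $\mathcal F_{-\infty}=\bigcap_n\sigma(Y_t:t<-n)$. Uniqueness always refers to laws.

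### 2.2. Local stationarity

**Definition 2.1.** The array is *locally stationary at $u$* if there is a stationary process $Z^{(u)}$, coupled with the array for each $T$, such that $Z_{t,T}-Z^{(u)}_t\to0$ in probability whenever $T\to\infty$ and $t/T\to u$.

As in [2, Definition 2.1], only the projection on $\theta$ is approximated. That definition also prescribes a rate, so it implies ours.

### 2.3. Mixing condition

For an array indexed by $1\le t\le T$, let $\alpha(k)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $t$, $T$, events $A$ determined up to time $t$, and events $B$ determined from time $t+k$ on. The array is *strongly mixing* if $\alpha(k)\to0$. The absolute regularity coefficients $\beta(k)\ge\alpha(k)$ are defined with the same supremum over $t$ and $T$.

The curve $X_{t,T}$ contains its own past, so mixing is a meaningful requirement only for the response or the index process.

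## 3. Main results

### 3.1. Assumptions

**Assumption 3.1.** (Model assumptions)

- (M1) $\sup_{u,z}\int e^{cy^2}p(y\mid u,z)<\infty$ for some $c>0$.
- (M2) $\mathrm{KL}\big(p(\cdot\mid u,z)\,\|\,p(\cdot\mid u',z')\big)\le C(|u-u'|+|z-z'|)^2$.

**Assumption 3.2.** (Link assumptions at one time $u_0\in(0,1)$)

- (L1) $p(y\mid u_0,z)>0$, and $|\partial_z^k\log p(y\mid u_0,z)|\le C_k(1+y^2)$ for every $k\ge1$.
- (L2) $|\partial_zm(u_0,\cdot)|$ attains its global maximum at a point $z_0$, and $\partial_z^km(u_0,z_0)\ne0$ for some $k\ge2$.

Condition (M1) makes the link bounded. With Gaussian errors in (1.1), conditions (M1), (M2) and (L1) hold if $m$ and $\sigma$ are bounded and Lipschitz, $\inf\sigma>0$, and all their $z$-derivatives at $u_0$ are bounded. Condition (L2) holds for every nonconstant bounded real-analytic link that is periodic or whose slope vanishes at infinity.

The link $2.5\sin(2\pi u)\cos(\pi z)$ simulated in [2] qualifies, with $u_0=1/4$ and $z_0=1/2$. So does the logistic model $p(y\mid z)=e^{yz}/(2\cosh z)$, $y=\pm1$, with $z_0=0$.

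### 3.2. Decay faster than $j^{-3/2}$

**Proposition 3.1.** *Suppose that Assumption 3.1 holds and $|\theta_j|\le Cj^{-\gamma}$ with $\gamma>3/2$. Then there is exactly one solution $Y^{(u)}$ at each $u$, and it is stationary. The responses of every array that follows the model satisfy $\beta(k)\le Ck^{3/2-\gamma}$. For each $u$ and $T$ there is a coupling with*
$$\mathbb E|Z_{t,T}-Z_t^{(u)}|\le C\big(|t/T-u|+r_T+t^{1-\gamma}\big),\qquad r_T=\sum_{j\ge1}j^{-\gamma}\min(1,j/T),$$
*for $1\le t\le T$. In particular, the array is locally stationary at every $u>0$.*

For time-homogeneous chains on a finite alphabet, uniqueness and absolute regularity are known [11, 18]. We include the proposition to show that the next two theorems have the best possible exponent.

### 3.3. A circle of solutions

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2 hold, and let $\omega$ be Diophantine. There is an index with $\theta_0=z_0$ and*
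$$|\theta_j|=O(j^{-\gamma})\quad\text{for every }\gamma<3/2,$$
*and there are laws $\mathbb P_\phi$, $\phi\in\mathbb T$, on $\mathbb R^{\mathbb Z}$, with the following properties.*

*(i) The laws of the solutions at $u_0$ are exactly the mixtures $\int\mathbb P_\phi\,\rho(d\phi)$. There is a function $\Phi$ of the remote past with $\mathbb P_\phi(\Phi=\phi)=1$ for all $\phi$. Given its remote past, every solution has law $\mathbb P_\Phi$.*

*(ii) The shift $(Y_t)\mapsto(Y_{t+1})$ maps $\mathbb P_\phi$ to $\mathbb P_{\phi+\omega}$. Moreover, $\mathbb E_\phi Y_t=\mu(\phi+\omega t)$ for a continuous function $\mu$ with $\hat\mu(1)\ne0$.*

*(iii) Exactly one solution is stationary, namely the one with $\rho$ uniform. It satisfies*
$$\operatorname{Cov}(Y_0,Y_t)=\sum_{j\ne0}|\hat\mu(j)|^2e^{ij\omega t}+o(1),\qquad t\to\infty .$$

**Remark 3.1.** Moving the coefficient $\theta_j$ to lag $2j$ decouples the even and odd times. Run $\mathbb P_\phi$ on the even times and, independently, $\mathbb P_{\phi+\omega/2\pm s}$ on the odd times, with $\phi$ uniform and a fair random sign. This gives mutually singular stationary solutions indexed by $s\in[0,\pi]$. Thus a logistic autoregression with variations in $\ell^q$ for all $q>2$ can have a continuum of them. The question in [11] on phase transitions with $\ell^q$ variations concerns nonnegative coefficients, whereas ours have both signs.

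### 3.4. Local stationarity against mixing

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, and with its index, let an array follow the model and be locally stationary at $u_0$. Then neither its responses nor its index process are strongly mixing.*

## 4. Concluding remarks

Once the covariate is the past of the response, a bounded smooth link, Gaussian noise and a unique stationary law do not justify the standard dependence assumptions. A sharp spectral line also need not indicate an external cycle. These conclusions concern feedback, and do not apply to the exogenous curves considered in [2].

Our index is tuned to the link, the noise and the frequency, and its time scales are very large. We do not claim that the oscillation survives a perturbation of the link or occurs for a simple parametric family of coefficients. Nonnegative coefficients and the boundary case $\gamma=3/2$ are not treated.

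## A. Appendix-A

### A.1. Proof of Proposition 3.1

We use a block coupling in the spirit of [19]. Consider two chains with time parameters $u_t,u_t'$, started from independent pasts with bounded second moments. Put $\Delta_t=|Y_t-Y_t'|$. Given both pasts before time $s$, Lemma B.1 and Minkowski's inequality show that the laws of the next $N\le\infty$ responses satisfy
$$\sqrt{\mathrm{KL}}\le C\sum_{j\ge1}\min\big(j^{1/2-\gamma},N^{1/2}j^{-\gamma}\big)\Delta_{s-j}+C\Big(\sum_{s\le t<s+N}|u_t-u_t'|^2\Big)^{1/2}. \tag{A.1}$$

Cut time into blocks of length $2n$. If the chains agree on the second half of block $i-1$, couple block $i$ maximally. Otherwise run its first half independently and couple its second half maximally.

Let $e_i$ be the average of $\mathbb E\Delta_t$ over block $i$, let $d_i$ be the probability of disagreement on its second half, and let $\delta_i$ be the maximum of $|u_t-u'_t|$ on it. The lags $j>n$ and the last term in (A.1) contribute at most a variable $R_i$, known at the start of block $i$, with
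$$\mathbb ER_i\le Cn^{3/2-\gamma}\sum_{l\ge1}l^{-\gamma}e_{i-l}+C\sqrt n\,\delta_i .$$

In the first case, Lemma B.1 bounds the conditional probability of disagreement by $R_i$ and the conditional mean of $\Delta_t$ by $CR_i$. In the second case, the lags $j\le n$ contribute a variable with conditional mean at most $C$, because $\gamma>3/2$. The coupling then succeeds with probability at least $c$ when $R_i\le1$. Hence, with constants independent of $n$,
$$d_i\le(1-c)d_{i-1}+\mathbb ER_i,\qquad e_i\le C(d_{i-1}+\mathbb ER_i).$$
Eliminating $d_i$ gives, for $i\ge1$,
$$e_i\le Cn^{3/2-\gamma}\sum_{l\ge1}l^{-\gamma}e_{i-l}+C\sqrt n\sum_{0\le l<i}(1-c)^l\delta_{i-l}+C(1-c)^i .$$

The sequence $v_i=(1+\max(i,0))^{1-\gamma}$ satisfies $\sum_ll^{-\gamma}v_{i-l}\le Cv_i$. Fix $n$ large. If $u_t=u_t'$, induction gives $e_i\le Cv_i$. Apply (A.1) with $N=\infty$ at the last block boundary within $k$ steps of the start. The two futures after $k$ steps are then at expected distance $\mathrm{TV}\le Ck^{3/2-\gamma}$. This proves the bound on $\beta(k)$. Sending the starting time to $-\infty$ proves uniqueness, and Lemma B.3 supplies a stationary solution.

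If $u_t=t/T$ and $u'_t=u$, then $\delta_{i-l}\le\delta_i+C\min(1,l/T)$, and induction gives $e_i\le C(\delta_i+r_T+v_i)$. Summing against $|\theta_j|$ gives the last assertion. $\square$

### A.2. Stages and averaging

In Sections A.2–A.5 we fix $u=u_0$ and omit it. Constants depend only on $p$, $\omega$, and the order of a derivative or moment. They never depend on the stage.

A *stage* consists of an index $\theta$ with $\theta_j=0$ for $j>M$, a complex number $b\ne0$, an integer $\tau\ge\max(M,1)$, a radius $\kappa>0$, and a sufficiently large number $G$. Put
$$K=(\log\log G)^{20},\qquad L=G\tau,\qquad\delta=G^{-1/2}.$$
We write $A\lesssim B$ or $A=\tilde O(B)$ if $|A|\le K^CB$. Note that $K^C=(\log G)^{o(1)}$ and $e^{K^C}=G^{o(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(G^{-q})$ for every $q$.

For $w\in\mathbb C$, put $w_t=e^{i\omega t}w$. The state $x_t$ of the *forced chain* consists of the last $M$ responses, and
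$$Y_t\sim p(\cdot\mid z(x_t,w_t)),\qquad z(x,w)=\theta_0+\sum_{j\le M}\theta_jx^{(j)}+\operatorname{Re}(bw).$$
Its transition operator is $\mathsf PF(x,w)=\mathbb EF(x_1,e^{i\omega}w)$. The first hypothesis on a stage is:

**(H1)** $|b|^2\tau\le K$, and for $|w|\le K$ the laws of $x_\tau$ from any two initial states satisfy $\mathrm{TV}\le1/2$.

Call $F(x,w)$ *tame* if it is smooth in $w$, vanishes for $|w|\ge K$, and has $w$-derivatives of each order $s\ge0$ bounded by $K^{C_s}$.

**Lemma A.1.** *Assume (H1), and let $F$ be tame.*

*(a) The functions $\mathsf P^nF$ are tame uniformly in $n$. Their oscillations in $x$, and those of their derivatives, are $\lesssim(3/4)^{n/\tau}$.*

*(b) For $q\in\{0,1\}$ there is a decomposition*
$$F=\Pi_qF+U-e^{-iq\omega}\mathsf PU,$$
*where $\Pi_qF$ and $U/\tau$ are tame, $\Pi_qF$ does not depend on $x$, and $\Pi_qF(e^{i\phi}w)=e^{iq\phi}\Pi_qF(w)$. In particular, $\Pi_qF(w)$ is the long-run average of $e^{-iq\omega t}\mathbb EF(x_t,w_t)$.*

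We call $U$ the *corrector* of $F$.

*Proof.* Let $\mathcal L$ be the likelihood of $n\le\tau$ responses. The first $w$-derivative of $\log\mathcal L$ is a martingale, so its $L^r$ norms are at most $C_r|b|\sqrt\tau$. By (L1), the derivative of order $j\ge2$ has $L^r$ norms at most $C_{r,j}\tau|b|^j$. Therefore
$$\int|d^j_w\mathcal L|\lesssim1,\qquad\int d_w^j\mathcal L=0\qquad(j\ge1). \tag{A.2}$$

Let $|F|_s$ be the largest supremum, and $[F]_s$ the largest oscillation in $x$, of the derivatives of order at most $s$. We use rotation-invariant norms and put $[F]_{-1}=0$. Leibniz's rule, (A.2) and (H1) give
$$[\mathsf P^\tau F]_s\le\tfrac12[F]_s+K^{C_s}[F]_{s-1},\qquad|\mathsf P^\tau F|_s\le|F|_s+K^{C_s}[F]_{s-1}.$$
The same bounds hold for $n<\tau$ steps, with $1$ in place of $\frac12$. Iterating proves (a).

Put $\mathsf P_q=e^{-iq\omega}\mathsf P$, fix a state $x^*$, and set
$$U_1(x,w)=\sum_{n\ge0}\big(\mathsf P_q^nF(x,w)-\mathsf P_q^nF(x^*,w)\big).$$
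By (a), $U_1/\tau$ is tame. By telescoping, $h=F-U_1+\mathsf P_qU_1$ does not depend on $x$, and $h/\tau$ is tame. Expand $h=\sum_jh_j$ in angular Fourier modes, so that $\mathsf P_qh_j=e^{i(j-q)\omega}h_j$. Take
$$\Pi_qF=h_q,\qquad U=U_1+\sum_{j\ne q}\frac{h_j}{1-e^{i(j-q)\omega}}.$$
Every derivative of $h_j$ is $\lesssim\tau|j|^{-r}$ for every $r$. The Diophantine condition therefore makes $U/\tau$ tame. Finally, $\tau\Pi_qF=\sum_{n<\tau}\mathsf P_q^nF-U+\mathsf P_q^\tau U$, so $\Pi_qF$ is tame. $\square$

Define the *response function* $R=\Pi_1\big(2m(z(x,w))\big)$ for $|w|\le K/2$, using a radial cutoff that equals one there. It is bounded by a constant, and $R(0)=0$. For $r>0$ put
$$a^\circ=\frac\kappa{R(\kappa)},\qquad f(r)=\operatorname{Re}(a^\circ R(r))-r,\qquad g(r)=\frac{\operatorname{Im}(a^\circ R(r))}r .$$
Thus $f$ and $g$ are the radial and angular speeds of the vector field $v(w)=a^\circ R(w)-w$. Both vanish at $\kappa$. We require:

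**(H2)** $\kappa\ge1/K$, $|a^\circ|\le\sqrt K$, and $\operatorname{sign}(\kappa-r)f(r)\ge K^{-1}\min(r,|r-\kappa|)$ for $0\le r\le K/2$.

In particular, $\kappa\le C\sqrt K$. On $[\kappa/2,3\kappa/2]$ define $\chi$ by $\chi(\kappa)=0$ and $\chi'=-g/f$. Dividing $f$ and $g$ by $r-\kappa$ shows that all derivatives of $\chi$ are $\lesssim1$. The *phase* is $\varphi(w)=\arg w+\chi(|w|)$, and
$$d\varphi_w[h]=\operatorname{Im}\big((1+i|w|\chi'(|w|))\,h/w\big).$$

Let $\psi$ be a radial cutoff supported in this annulus and equal to one on $3\kappa/4\le|w|\le5\kappa/4$. In the forced chain put
$$\xi_t=\psi(w_t)\,d\varphi_{w_t}[2a^\circ Y_t-w_t],\qquad F_1(x,w)=\mathbb E\xi_0 .$$
Then $\Pi_0F_1=\psi\cdot(g+\chi'f)=0$. Let $U$ be the corrector of $F_1$, and write $U_t$ for its value along a chain. The variables $\xi_t+U_{t+1}-U_t$ are martingale differences. Put
$$F_3(x,w)=\mathbb E(\xi_0^2+2\xi_0U_1),\qquad D=\Pi_0F_3(\kappa).$$
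The function $F_3/\tau$ is tame, so $D\lesssim\tau$. We shall use the identity
$$(\xi+U'-U)^2=U'^2-U^2+\xi^2+2\xi U'-2U(\xi+U'-U). \tag{A.3}$$
With Lemma A.1, it shows that the martingale has variance $nD+\tilde O(\tau^2)$ when $|w|=\kappa$. Consequently
$$\operatorname{sd}\Big(\sum_{t<n}\xi_t\Big)=\sqrt{nD}+\tilde O(\tau). \tag{A.4}$$
The last hypothesis is:

**(H3)** $D\ge\tau/K$.

### A.3. From one stage to the next

The limiting dynamics is the diffusion on $\mathbb T$
$$d\Theta_s=\operatorname{Im}(w'e^{-i\Theta_s})\,ds+\sqrt2\,dB_s. \tag{A.5}$$
Its invariant law $\pi_{w'}$ has density proportional to $\exp\operatorname{Re}(w'e^{-i\phi})$. Put $s_*=(\log G)^{1/2}$, $\iota=(\log G)^{-1/5}$, and
$$\hat\tau=\frac{2L^2}D,\quad\tau'=\lceil100\hat\tau\rceil,\quad M'=\lceil LG^{1/4}\rceil,\quad\zeta_*=\frac{\kappa L}{\hat\tau(1+i\kappa\chi'(\kappa))},\quad b'=b\zeta_* .$$
Under (H1)–(H3), we have $K^{-C}G^2\tau\le\hat\tau\le2KG^2\tau$ and $|\zeta_*|\lesssim1/G$.

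**Proposition A.1.** *Assume (H1)–(H3), with $G$ larger than a constant. There is $a=a^\circ(1+\tilde O(1/G))$ with the following property. Define a filter $J_t$ and an index $\theta'$ of order $M'$ by*
$$J_t=\frac{2a}L\sum_{j=1}^{M'}e^{i\omega j}(1-1/L)^{j-1}Y_{t-j},\qquad\langle\theta',X_t\rangle=\langle\theta,X_t\rangle+\operatorname{Re}(bJ_t).$$
*The forced chain of $(\theta',b')$, with $|w'|\le2K$ and any initial state, satisfies:*

*(i) The laws of its state at time $\tau'$ from any two initial states have $\mathrm{TV}\le1/2$.*

*(ii) For $t\ge2s_*\hat\tau$, the variable $e^{-i\omega t}J_t/\kappa$ can be coupled with $e^{i\Theta}$, $\Theta\sim\pi_{w'}$, to within $\iota$ in $L^1$.*

*(iii) The variable $\hat\tau^{-1}\sum_{0\le t<s_*\hat\tau}2Y_te^{-i\omega t}$ can be coupled with $R(\kappa)\int_0^{s_*}e^{i\Theta_s}ds$, for some solution of (A.5), to within $\iota$ in $L^2$.*

*Proof.* **Step 0: the untruncated chain.** Let $a=a^\circ(1+i\nu/G)$, where the real number $\nu=\tilde O(1)$ is chosen in Step 2. Let $\zeta=\zeta_*w'$. Until Step 4 we study the chain
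$$Y_t\sim p(\cdot\mid z(x_t,W_t)),\qquad W_{t+1}=e^{i\omega}\Big(W_t+\frac{\Delta_t}L\Big),\qquad\Delta_t=2aY_t-W_t+\zeta e^{i\omega t},$$
with $|W_0|\le K/8$. Write $\mathbb E_t$ for expectation given the history before $Y_t$. The variable $V_t=e^{-i\omega t}W_t$ satisfies
$$V_t-\zeta=(1-1/L)^t(V_0-\zeta)+\frac{2a}L\sum_{s<t}(1-1/L)^{t-1-s}Y_se^{-i\omega s}. \tag{A.6}$$

Let $N=G^2\tau\log G$. Split $Y_s$ into its bounded conditional mean and a sub-Gaussian martingale difference. This shows that, w.o.p., $|W_t|\le K/4$ and $|Y_t|\le\log L$ for all $t\le N$. For $n\le L$ and $|V_0|\le K$, (A.6) also gives
$$\max_{t\le n}|V_t-V_0|\lesssim L^{-1}\sum_{t<n}(1+|Y_t|). \tag{A.7}$$

For tame $F$, Taylor's formula gives
$$\mathbb E_tF(x_{t+1},W_{t+1})=(\mathsf PF+L^{-1}\mathsf DF)(x_t,W_t)+\tilde O\big(1/(LG)\big). \tag{A.8}$$
Here $\mathsf DF(x,w)=\mathbb E\,d_wF(x_1,e^{i\omega}w)[e^{i\omega}(2a^\circ Y_0-w)]$ is tame and does not depend on $\nu$ or $\zeta$. The error is uniform, since for $|W_t|>2K$ all terms vanish unless $|Y_t|\ge L$.

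Put $\ell=\lceil\tau G^{1/2}\rceil$. Applying (A.8) to the corrector of $F$ and using (A.7), we obtain
$$\mathbb E\sum_{t<\ell}F(x_t,W_t)=\ell\big(\Pi_0F(W_0)+\tilde O(\delta)\big). \tag{A.9}$$

**Step 1: the radius.** Let $U^R$ be the corrector that appears in the definition of $R$. Put $\tilde V_t=V_t+a^\circ L^{-1}e^{-i\omega t}U^R(x_t,W_t)$. Then $|\tilde V_t-V_t|\lesssim1/G$. While $|W_t|\le K/4$, (A.8) gives
$$\mathbb E_t(\tilde V_{t+1}-\tilde V_t)=L^{-1}\big(v(V_t)+\tilde O(1/G)\big).$$
In this step we stop all comparisons when $|W_t|$ exceeds $K/4$, which w.o.p. does not happen before time $N$.

Within a block of $\tau$ steps, the martingale part of $\tilde V$ oscillates by at most $\tilde O(G^{-1})(1+\tau^{-1}\sum|Y_t|)$, by (A.7). This bound is conditionally sub-Gaussian on the scale $\tilde O(1/G)$. By the Azuma–Doob inequality over at most $G+1$ blocks, the maximum of the martingale over $L$ steps is sub-Gaussian on the scale $\tilde O(\delta)$.

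Divide time into *epochs* of $\lfloor L/K^{C_1}\rfloor$ steps, where $K^{C_1}$ bounds the Lipschitz constant of $v$. By Gronwall's inequality, during epoch $i$ the process $V$ follows the flow of $v$, run at speed $1/L$, up to an error $E_i$. This error is conditionally sub-Gaussian on the scale $\tilde O(\delta)$. Hence w.o.p. all $E_i\le\delta\log G$ up to time $N$.

By (H2), there is $\lambda=K^{-C}$ such that the flow over one epoch multiplies $r$ by at least $1+2\lambda$ when $r\le\kappa/4$, and multiplies $|r-\kappa|$ by at most $1-\lambda$ when $r\ge\kappa/8$. Thus the radii $r_i$ at the starts of the epochs obey
$$|r_{i+1}-\kappa|\le(1-\lambda)|r_i-\kappa|+E_i\qquad\text{if }r_i\ge\kappa/8. \tag{A.10}$$
Once the radius reaches $\kappa/6$, it therefore stays above $\kappa/8$ w.o.p.

We next show that the chain leaves the origin. Suppose that $|W_0|\ge r^*=K^{C_2}\delta$, with $C_2$ large. Markov's inequality shows that, with probability at least $1/2$, $E_i\le\lambda(1+\lambda)^ir^*$ until the radius reaches $\kappa/4$. On this event $r_i\ge(1+\lambda)^ir^*$, so that radius is reached within $\tilde O(L\log G)$ steps.

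If $|W_0|<r^*$, compare with the chain started from $(x_0,W_0+3r^*)$. Along a common path of responses, the two values of $W_t$ differ in modulus by $3r^*(1-1/L)^t$. The relative entropy of the response laws is therefore at most $C|b|^2r^{*2}L\lesssim1$. By Lemma B.1, the original chain reaches $\kappa/6$ within the same time with probability at least $e^{-K^C}$. There is room for $G^{1/5}$ such attempts in $M'/2$ steps.

Call a state *good* if $\big||W|-\kappa\big|\le\delta\log^2G$. The preceding argument and (A.10) give:

- (R1) From any start with $|W_0|\le K/8$, w.o.p. all states at times in $[M',N]$ are good.
- (R2) From a good start, w.o.p. $\big||W_t|-\kappa\big|\le2\delta\log^2G$ for all $t\le N$.
- (R3) From a good start, $\mathbb E\big||W_{n_1}|-\kappa\big|\lesssim\delta$ at a fixed time $n_1\lesssim L$.

For (R3), take $\lceil2\lambda^{-1}\log\log G\rceil$ epochs in (A.10).

**Step 2: the phase.** Start from a good state, and let $\varphi_t$ be the lift of $\varphi(V_t)$ to $\mathbb R$. With $U_t=U(x_t,W_t)$, define
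$$\eta_t=\psi(W_t)\Big(d\varphi_{W_t}[\Delta_t]+\frac1{2L}d^2\varphi_{W_t}[\Delta_t,\Delta_t]\Big)+U_{t+1}-U_t .$$
By (R2) and Taylor's formula, w.o.p. for all $n\le N$,
$$\Big|\varphi_n-\varphi_0-L^{-1}\sum_{t<n}\eta_t\Big|\le\tilde O\big(G^{-1}+NL^{-3}\log^3L\big)\le\delta. \tag{A.11}$$

Since $F_1+\mathsf PU-U=0$, (A.8) gives
$$\mathbb E_t\eta_t=\psi(V_t)\,d\varphi_{V_t}[\zeta]+G^{-1}F_2(x_t,W_t)+\tilde O(G^{-2}).$$
Here $F_2=F_2^\circ+\nu\,\psi\,d\varphi_w[2ia^\circ m(z(x,w))]$, and
$$F_2^\circ=\tau^{-1}\Big(\mathsf DU+\tfrac12\psi\,\mathbb E\,d^2\varphi_w[2a^\circ Y_0-w,\,2a^\circ Y_0-w]\Big)$$
is tame and does not depend on $\nu$ or $w'$. As $a^\circ R(\kappa)=\kappa$, we have $\Pi_0F_2(\kappa)=\Pi_0F_2^\circ(\kappa)+\nu$. **We choose $\nu=-\Pi_0F_2^\circ(\kappa)$.** This tuning cancels the drift of the unforced phase.

Identity (A.3) also gives
$$\mathbb E_t\eta_t^2=\mathbb E_tU_{t+1}^2-U_t^2+F_3(x_t,W_t)+\tilde O(\tau/G).$$

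Let $S=L^{-1}\sum_{t<\ell}\eta_t$ and $h=\ell/\hat\tau$, so that $G^{-3/2}/(2K)\le h\lesssim G^{-3/2}$. Apply (A.9) to $F_2$ and $F_3/\tau$. From any state within $2\delta\log^2G$ of the circle, we obtain
$$\mathbb ES=h\big(\operatorname{Im}(w'e^{-i\varphi_0})+O(G^{-1/3})\big),\quad\operatorname{Var}S=2h\big(1+O(G^{-1/3})\big),\quad\mathbb ES^4\le hG^{-1/3}. \tag{A.12}$$
The first formula uses the definition of $\zeta_*$. For the second, the predictable part of $S$ is $\tilde O(G^{-3/2})$, and its martingale part has variance $\ell L^{-2}(D+\tilde O(\tau\delta\log^2G))$; now use (H3). The third follows from $\|S\|_4\lesssim\ell/L$.

Apply Lemma B.2 block by block, conditionally on the history of the chain, and stop if the bound in (R2) fails. This represents the sums of the centered blocks as $\sqrt2B(\mathsf t_j)$. By (A.12) and Doob's inequality,
$$\max_{jh\le s_*+1}|\mathsf t_j-jh|\le G^{-1/10}$$
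with probability at least $1-G^{-1/10}$. By (A.7), (A.11) and the Brownian modulus of continuity, $s\mapsto\varphi_{\lfloor s\hat\tau\rfloor}$ then satisfies the integral form of (A.5) up to an error $O(G^{-1/25})$. The Gronwall factor is $e^{2Ks_*}=G^{o(1)}$. Hence, with $\epsilon=G^{-1/30}$ and $\Theta_0=\varphi_0$,
$$\mathbb P\Big(\sup_{s\le s_*}|\varphi_{\lfloor s\hat\tau\rfloor}-\Theta_s|>\epsilon\Big)\le\epsilon. \tag{A.13}$$

On the shorter time $n_1$, we have $n_1/\hat\tau\lesssim\delta^2$. Thus (A.7), (A.11), (A.12) and (R3) give, from a good start,
$$\mathbb E|V_{n_1}-\kappa e^{i\varphi_0}|\lesssim\delta. \tag{A.14}$$

**Step 3: coupling.** Take two copies with the same $\zeta$. Suppose that both are good and that their phases differ by at most $\delta$ modulo $2\pi$. An *attempt* has three parts.

1. Run them independently for $n_1$ steps. By (A.14), with probability at least $1/2$ they reach $|W-W'|\lesssim\delta$ and $|W|\le K/4$.
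2. Over the next $\tau$ steps, compare both with the forced chain of the old stage, with forcing $W$. By (A.7) and (H1), the relative entropies are $\lesssim\delta^2$. So (H1) gives a coupling under which, with probability at least $1/3$, $x=x'$ and still $|W-W'|\lesssim\delta$.
3. Along a common path of responses, the indices now differ by $\tilde O(|b|\delta)(1-1/L)^t$. The total relative entropy is $\lesssim|b|^2\delta^2L\le K$. By Lemma B.1, the next $M'$ responses can be made equal with probability at least $e^{-K^C}$.

An attempt lasts at most $2M'$ steps and succeeds with probability at least $e^{-K^C}$. After a success, $|W-W'|\le e^{-G^{1/4}}$, so all later responses can be made equal w.o.p.

Since $M'/\hat\tau\lesssim G^{-3/4}$, we may apply (A.13) to each copy during an attempt. The attempt ends with phases more than $5\epsilon$ apart with probability at most $4\epsilon$.

From good states with phases within $5\epsilon$, run the copies independently for $\epsilon\hat\tau$ steps. The difference of the approximating diffusions has total drift at most $4K\epsilon$, and its noise is twice a Brownian motion. By the reflection principle and (A.13), the true phase difference changes sign except with probability $CK\sqrt\epsilon$. Each phase moves by at most $\tilde O(\log L/L)$ per step w.o.p., so at the sign change they are within $\delta$. We stop there and begin a new attempt.

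Repeat this $\lfloor\epsilon^{-1/4}\rfloor$ times, which takes at most $\hat\tau$ steps. By (R1), the states remain good w.o.p. The probability of no success is at most
$$CK\epsilon^{1/4}+(1-e^{-K^C})^{\lfloor\epsilon^{-1/4}\rfloor}+o(1)=o(1).$$

From arbitrary starts with $|W_0|,|W_0'|\le K/8$, first run the copies independently. By (R1), (A.13) and Lemma B.4(a), with probability at least $1/4-o(1)$ they are good and their phases are within $5\epsilon$ at some time in $[M',M'+20\hat\tau]$. Altogether, with probability at least $1/5$, their responses agree from time $22\hat\tau$ on.

**Step 4: truncation.** In the forced chain of $(\theta',b')$ the index equals $z(x_t,\hat W_t)$, where $\hat W_t=J_t+\zeta e^{i\omega t}$. At time $M'$ the filter contains only responses generated by the chain. Hence $|\hat W_{M'}|\le K/8$ w.o.p., whatever the initial state.

Let $W_t$ follow the recursion of Step 0 from $W_{M'}=\hat W_{M'}$. Then $\|W_t-\hat W_t\|_2\lesssim e^{-G^{1/4}}$. Over $N$ steps, the relative entropy between the truncated and untruncated chains is therefore $\lesssim G^3e^{-2G^{1/4}}$.

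Step 3 now gives $\mathrm{TV}\le5/6$ for the new state after $\lceil24\hat\tau\rceil$ steps. Four repetitions give (i).

For (ii), the Markov property lets us take $t=2M'+\lfloor s_*\hat\tau\rfloor$. Now combine (R1), (A.13) and Lemma B.4(a).

For (iii), the first $2M'$ steps are negligible. On the remaining range, summing the recursion gives
$$2a\sum_{s\le t<n}Y_te^{-i\omega t}=\sum_{s\le t<n}(V_t-\zeta)+L(V_n-V_s).$$
Apply (R1) and (A.13), and note that $\kappa/a=R(\kappa)(1+\tilde O(1/G))$.

In (ii) and (iii), the exceptional events have probability $O(\epsilon)$ and the variables have $L^4$ norms $\lesssim s_*$. They contribute $o(\iota)$ by Hölder's inequality. $\square$

### A.4. Construction of the index

Let $k_0$ be large, and write $\bar k=k+k_0$. Put $G_k=\exp\exp\sqrt{\bar k}$, so that $K_k=\bar k^{10}$ and $\iota_k=\exp(-\sqrt{\bar k}/5)$. For $k\ge1$ put $\kappa_k=\bar k^4$.

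**Stage 0.** Take $\theta^0=(z_0,0,0,\dots)$, $M=0$ and $b_0=\tau_0=1$. Then (H1) is trivial. Equidistribution and integration by parts give
$$R_0(r)=r\,m'(z_0)\Gamma(r),\qquad\Gamma(r)=\frac1\pi\int_0^{2\pi}\frac{m'(z_0+r\cos\phi)}{m'(z_0)}\sin^2\phi\,d\phi .$$
By (L2), $m'(z_0+s)/m'(z_0)=1-cs^{2j}+O(s^{2j+1})$ for some $j\ge1$ and $c>0$. Hence $\Gamma'(r)<0$ for small $r>0$. Also $\Gamma(r)<\Gamma(0)=1$ for all $r>0$, and $\Gamma(r)\to0$ at infinity because $R_0$ is bounded.

For a small fixed $\kappa_0$, the function $f(r)=r(\Gamma(r)/\Gamma(\kappa_0)-1)$ therefore satisfies the inequality in (H2) on $[0,\infty)$, with a positive constant in place of $1/K$. Here $\chi=0$, and $D_0>0$ because the responses are independent and nondegenerate. So (H1)–(H3) hold for large $k_0$.

**Induction.** Proposition A.1 turns stage $k$ into $(\theta^{k+1},b_{k+1},\hat\tau_{k+1},\tau_{k+1})$. Put $A_{k+1}=R_k(\kappa_k)$ and $Q_k=|b_k|^2\hat\tau_k$. The numbers $A_1\ne0$ and $Q_1=\kappa_0^2D_0/2$ do not depend on $k_0$. We prove that every stage $k\ge1$ satisfies (H1)–(H3), together with
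$$A_{k+1}=A_k\big(1+O(1/\kappa_k)\big),\qquad Q_{k+1}\le Q_k(1+C/\kappa_k). \tag{A.15}$$

Suppose that this holds before stage $k$. For large $k_0$ we then have $|A_k|\ge|A_1|/2$ and $Q_k\le2Q_1$. Since $K_k\le2K_{k-1}$, Proposition A.1(i) gives (H1).

Write $o^*$ for a quantity bounded by $\bar k^Ce^{-c\sqrt{\bar k}}$, and put $\Lambda(r)=\int\cos\phi\,\pi_r(d\phi)$. Averaging Proposition A.1(ii) over $t$ gives
$$R_k(r)=A_k\big(\Lambda(r)+O(\iota_{k-1})\big),\qquad0\le r\le K_k/2 .$$
Both $R_k$ and $\Lambda$ have second derivatives $\lesssim1$. By interpolation, $R_k/A_k-\Lambda=o^*$ in $C^1$. With Lemma B.4(b), this gives the first part of (A.15).

With $\kappa=\kappa_k$, it also gives $f(r)=\kappa\Lambda(r)/\Lambda(\kappa)-r+o^*$ in $C^1$. Since $f(0)=0$ and $\kappa$ is large, Lemma B.4(b) yields $f(r)\ge r/4$ on $[0,\kappa/2]$ and $f'\le-1/4$ on $[\kappa/2,K_k/2]$. Moreover $f(\kappa)=0$ and $|a^\circ|\le C\bar k^4\le\sqrt{K_k}$. This proves (H2). As $\Lambda$ is real, we also get $\chi'(\kappa)=o^*$.

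In the forced chain with $w=\kappa$, the sum $\sum\xi_t$ differs by a constant from
$$\operatorname{Im}\Big(\frac{1+i\kappa\chi'(\kappa)}{R_k(\kappa)}\sum2Y_te^{-i\omega t}\Big).$$
Take $s_*\hat\tau_k$ terms, where $s_*=(\log G_{k-1})^{1/2}$. Compute the standard deviation once by (A.4), and once by Proposition A.1(iii) and Lemma B.4(c). Dividing by $\hat\tau_k\sqrt{s_*}$ gives
$$\sqrt{D_k/\hat\tau_k}=\frac{\sqrt{2(1-I_0(\kappa)^{-2})}}{\kappa\Lambda(\kappa)}+o^*,\qquad\text{so}\qquad D_k=\frac{2\hat\tau_k}{\kappa^2}\big(1+O(1/\kappa)\big).$$
This proves (H3). The definitions give $Q_{k+1}\le|b_k|^2\kappa^2D_k/2$, which completes (A.15) and the induction. In particular, $A_k\to A_\infty\ne0$.

**Decay.** For $1<\gamma<3/2$, the bounds $|b_k|\lesssim\tau_k^{-1/2}$ and $|a|\lesssim1$ give
$$\sup_jj^\gamma|\theta_j^{k+1}-\theta_j^k|\le K_k^C\tau_k^{-1/2}L_k^{\gamma-1}=K_k^CG_k^{\gamma-1}\tau_k^{\gamma-3/2}.$$
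Now $\tau_{k+1}\ge G_k\tau_k$ and $\log G_{k+1}/\log G_k\to1$. Hence $\log G_k=o(\log\tau_k)$, and the right-hand side is summable in $k$. The limit $\theta=\lim_k\theta^k$ therefore satisfies $|\theta_j|=O(j^{-\gamma})$ for every $\gamma<3/2$.

### A.5. Proof of Theorem 3.1

Let $Y$ be any solution with index $\theta$. All bounds below are uniform over solutions.

**Step 1: freezing the longer filters.** Let $J^k$ be the filter added to stage $k$. Put
$$W^k_t=\sum_{j\ge k}\frac{b_j}{b_k}J_t^j,\qquad V_t^k=e^{-i\omega t}W_t^k,$$
so that $Z_t=\langle\theta^k,X_t\rangle+\operatorname{Re}(b_kW_t^k)$. Since $|b_{j+1}/b_j|\le K_j^C/G_j$, we have
$$\|W_t^k-J_t^k\|_2\lesssim\frac1{G_k},\qquad\|V_{t+1}^k-V_t^k\|_2\lesssim\frac1{L_k},\qquad\mathbb P\big(|W_t^k|>K_k/8\big)\lesssim\frac1{G_k}.$$

For $k\ge1$ put $n_k=\lceil\tau_kG_k^{1/4}\rceil$, $\mathcal G_k=\sigma(Y_t:t<-n_k)$ and $\Psi_k=V^k_{-n_k}/\kappa_k$. Given $\mathcal G_k$, compare $(Y_t)_{|t|\le n_k}$ with the forced chain of stage $k$, with forcing $\kappa_k\Psi_ke^{i\omega t}$. The expected relative entropy is $\lesssim|b_k|^2n_k(n_k/L_k)^2\lesssim G_k^{-5/4}$. Hence the two conditional laws satisfy
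$$\mathbb E\,\mathrm{TV}\le G_k^{-1/2}. \tag{A.16}$$

**Step 2: the phases converge.** Write $\|h\|_{BL}$ for the sum of the supremum and the Lipschitz constant of $h$. Apply (A.16) at stage $k+1$, and then Proposition A.1(ii). For $h$ on $\mathbb C$ with $\|h\|_{BL}\le1$, possibly $\mathcal G_{k+1}$-measurable,
$$\Big\|\mathbb E[h(\Psi_k)\mid\mathcal G_{k+1}]-\int h(e^{i\phi})\,\pi_{\kappa_{k+1}\Psi_{k+1}}(d\phi)\Big\|_1\le C\iota_k .$$
In particular, $\mathbb E\min\big(1,\big||\Psi_k|-1\big|\big)\le C\iota_k$.

Put $\vartheta_k=\arg\Psi_k$. The map $w\mapsto\pi_w$ is Lipschitz in total variation. So, for $h$ on $\mathbb T$ with $\|h\|_{BL}\le1$,
$$\big\|\mathbb E[h(\vartheta_k)\mid\mathcal G_{k+1}]-(h*\pi_{\kappa_{k+1}})(\vartheta_{k+1})\big\|_1\le C\kappa_{k+1}\iota_k. \tag{A.17}$$
Taking $h$ proportional to the distance from $\vartheta_{k+1}$ gives $\mathbb E\operatorname{dist}(\vartheta_k,\vartheta_{k+1})\le C\kappa_k^{-1/2}$, which is summable. Thus $\vartheta_k$ converges to an $\mathcal F_{-\infty}$-measurable limit $\Phi$, almost surely and in $L^1$ uniformly over solutions.

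The shift replaces $V_t^k$ by $e^{i\omega}V_{t+1}^k$. It therefore replaces $\Phi$ by $\Phi+\omega$.

**Step 3: the phase determines the law.** Let $H$ be a measurable function of $(Y_t)_{|t|\le d}$ with $|H|\le1$, and let $\tau_k>2d$. Let $h_k(\phi)$ be the mean of $H$ in the forced chain of stage $k$ with forcing $\kappa_ke^{i(\phi+\omega t)}$, started at time $-n_k$ from a fixed state. By (A.2), Lemma A.1(a), (A.16) and Step 2,
$$\|h_k\|_{BL}\lesssim1,\qquad\|\mathbb E[H\mid\mathcal G_k]-h_k(\vartheta_k)\|_1\lesssim\iota_k .$$

Convolution does not increase $\|\cdot\|_{BL}$. We may therefore apply (A.17) repeatedly and use reverse martingale convergence. With $\tilde h_k=h_k*\pi_{\kappa_{k+1}}*\pi_{\kappa_{k+2}}*\cdots$, this gives
$$\|\mathbb E[H\mid\mathcal F_{-\infty}]-\tilde h_k(\Phi)\|_1\le\bar k^Ce^{-c\sqrt{\bar k}}. \tag{A.18}$$

A stationary solution exists by Lemma B.3. Under it, the law of $\Phi$ is invariant under rotation by $\omega$, hence uniform. Thus (A.18) bounds $\tilde h_k-\tilde h_{k+1}$ in $L^1(\mathbb T)$. The Lipschitz constants are at most $\bar k^C$, so a bound of the same form holds in the supremum norm. Hence $\tilde h_k$ converges, uniformly in $\phi$ and in $H$ for fixed $d$.

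Each map $H\mapsto\tilde h_k(\phi)$ is a probability measure. The limits are consistent in $d$ and define a law $\mathbb P_\phi$, which depends continuously on $\phi$ in total variation on finite windows. By (A.18), every solution has conditional law $\mathbb P_\Phi$ given $\mathcal F_{-\infty}$.

Conditioning a solution on its remote past gives a solution. Applied to the stationary solution, this shows that for almost every $\phi$ the law $\mathbb P_\phi$ is a solution with $\Phi=\phi$. Both properties extend to every $\phi$. The first extends by Lemma B.3. For the second, $\mathbb Ee^{i\Phi}$ is a uniform limit of the weakly continuous functionals $\mathbb E[\Psi_k/\max(1,|\Psi_k|)]$ of the solution, so $\mathbb E_\phi e^{i\Phi}=e^{i\phi}$ for all $\phi$. Mixtures of solutions are solutions, and (i) follows.

**Step 4: the seasonal mean.** The shift of $\mathbb P_\phi$ is a solution with $\Phi=\phi+\omega$, so it equals $\mathbb P_{\phi+\omega}$. Put $\mu(\phi)=\mathbb E_\phi Y_0$. By (M1), the convergence in Step 3 extends to $H=Y_0$, and $\mu$ is continuous.

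For this $H$, Lemma A.1(a) shows that the forced chain with $w=\kappa_k$ has mean response $h_k(\omega t)+o(1)$ at times $t\ge n_k$, uniformly as $k\to\infty$. By equidistribution and the definition of $R_k$, we get $2\hat h_k(1)=R_k(\kappa_k)+o(1)$. Therefore
$$2\hat\mu(1)=\lim_kA_{k+1}\prod_{j>k}\Lambda(\kappa_j)=A_\infty\ne0 .$$
This proves (ii).

A mixture is stationary exactly when $\rho$ is invariant under rotation by $\omega$, that is, uniform. In that case $\mathbb E[Y_0\mid Y_s,\,s\le-t]\to\mu(\Phi)$ in $L^2$. Hence
$$\mathbb EY_0Y_{-t}=\mathbb E\,\mu(\Phi)\mu(\Phi-\omega t)+o(1),$$
and Parseval's identity gives (iii). $\square$

### A.6. Proof of Theorem 3.2

By Lemma B.3, a subsequence of $(Y_{\lfloor u_0T\rfloor+t,T})_t$ converges to a solution $Y$ at $u_0$, jointly with the index process. Local stationarity makes the law of $Z_t$ independent of $t$.

Put $N_t=Y_t$ if the responses are strongly mixing, and $N_t=m(u_0,Z_t)$ if the index process is. In either case $\mathbb EN_t=\mathbb Em(u_0,Z_t)$ is constant. Davydov's inequality $|\operatorname{Cov}(A,B)|\le8\alpha^{1/2}\|A\|_4\|B\|_4$ [15, Corollary A.2] passes to the limit and gives $|\operatorname{Cov}(N_s,N_t)|\le C\alpha(|t-s|)^{1/2}$. Consequently
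$$\frac1n\sum_{t=1}^nN_te^{-i\omega t}\to0\qquad\text{in }L^2 .$$

By Theorem 3.1, the conditional expectation of this average given $\mathcal F_{-\infty}$ is
$$\frac1n\sum_{t=1}^n\mu(\Phi+\omega t)e^{-i\omega t}\to\hat\mu(1)e^{i\Phi}\ne0 .$$
This is a contradiction. $\square$

## B. Appendix-B

The first two lemmas are standard. Lemma B.1 follows from the chain rule, data processing, and the Pinsker, Bretagnolle–Huber and Hellinger inequalities [25, Section 2.4]. Lemma B.2 is Skorokhod's embedding [15, Appendix I].

**Lemma B.1.** *Assume (M2). Let $P,P'$ be the response laws of two chains whose parameters, along each common path, are $(u_t,z_t)$ and $(u_t',z_t')$. Then*
$$\mathcal K:=\mathrm{KL}(P\|P')\le C\sum_t\mathbb E_P(|u_t-u_t'|+|z_t-z_t'|)^2 .$$
*Moreover,*
$$\mathrm{TV}\le\sqrt{\mathcal K},\qquad1-\mathrm{TV}\ge\tfrac12e^{-\mathcal K},\qquad\int|h|\,|dP-dP'|\le\big(2\mathcal K(Ph^2+P'h^2)\big)^{1/2}.$$
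*If $P(E)\ge1/2$, then $P'(E)\ge e^{-2\mathcal K-2}$.*

**Lemma B.2.** *Let $S$ be centered with a finite fourth moment. There is a randomized Brownian stopping time $\mathsf t$ such that $B(\mathsf t)$ has the law of $S$, $\mathbb E\mathsf t=\mathbb ES^2$, and $\mathbb E\mathsf t^2\le C\,\mathbb ES^4$.*

**Lemma B.3.** *Suppose that Assumption 3.1 holds and $\theta\in\ell^1$. Let the processes $Y^n$ have uniformly bounded second moments. Suppose that, for each $t$ and all large $n$, the conditional density of $Y_t^n$ is $p(\cdot\mid u_{t,n},Z_t^n)$, with $u_{t,n}\to u$. Then a subsequence of $(Y^n,Z^n)$ converges in finite-dimensional distributions to a solution at $u$ and its index process. Moreover, a stationary solution exists at every $u$.*

*Proof.* The moment bound gives tightness. It also shows that finite sums approximate $Z_t^n$ in $L^1$, uniformly in $n$. By (M2), $p$ is Lipschitz in total variation, so the identities that define the conditional laws pass to the limit.

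For the last claim, start a chain from the zero trajectory and average its laws over the first $n$ shifts. The same argument shows that any limit is a solution, and it is stationary. $\square$

**Lemma B.4.** *The diffusion (A.5) has the following properties, with absolute constants.*

*(a) Two independent copies meet by time $20$ with probability at least $1/4$. Hence the law of $\Theta_s$ is within $Ce^{-cs}$ of $\pi_{w'}$ in total variation.*

*(b) $\Lambda(0)=0$, $\Lambda'>0$, $|\Lambda''|\le C$, $1-\Lambda(r)\le C/r$, and $\Lambda'(r)\le C/r^2$.*

*(c) Let $w'=\kappa>0$ and $I_0(\kappa)=\frac1{2\pi}\int_{\mathbb T}e^{\kappa\cos\phi}d\phi$. For any initial law,*
$$\operatorname{sd}\Big(\int_0^se^{i\Theta}\Big)\le C\sqrt s,\qquad\operatorname{sd}\Big(\int_0^s\sin\Theta\Big)=\kappa^{-1}\sqrt{2s(1-I_0(\kappa)^{-2})}+O(1).$$

*Proof.* By rotation we may take $w'=\kappa\ge0$. The generator is $\mathcal Ah=h''-\kappa\sin\phi\,h'$.

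(a) The function $h(\phi)=\phi(2\pi-\phi)/2$ satisfies $\mathcal Ah\le-1$ on $(0,2\pi)$. So the mean time to hit $0$ is at most $\pi^2/2$. Let $S_1$ be the first zero of $\Theta$, and $S_2$ the next zero of $\Theta'$. Then $\mathbb ES_2\le\pi^2$, so $\mathbb P(S_2\le20)\ge1/2$.

The distances of the two copies from $0$ coincide at some time in $[S_1,S_2]$, and then $\Theta=\pm\Theta'$. Reflecting $\Theta$ after $S_1$ preserves the joint law and the times $S_1,S_2$, and it exchanges the two signs. This gives the probability $1/4$. Iterating the coupling gives the exponential bound.

(b) The functions $\Lambda'$ and $\Lambda''$ are the second and third cumulants of $\cos\Theta$ under $\pi_r$. Laplace's method gives $\int(1-\cos\phi)^j\pi_r(d\phi)\le Cr^{-j}$ for $j=1,2$.

(c) The first bound follows from (a). By (a), the equation $\mathcal Ah=-\sin$ also has a solution bounded by an absolute constant. Direct differentiation identifies its derivative as
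$$h'=\kappa^{-1}\big(1-e^{-\kappa\cos\phi}/I_0(\kappa)\big).$$
By Itô's formula, $\int_0^s\sin\Theta$ differs by $O(1)$ from a martingale with variance $\mathbb E\int_0^s2h'(\Theta)^2$. Since $2h'^2=\mathcal A(h^2)+2h\sin$, part (a) shows that this variance is
$$2s\int h'^2\,d\pi_\kappa+O(1)=2s\kappa^{-2}\big(1-I_0(\kappa)^{-2}\big)+O(1).\qquad\square$$
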